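# LIPSCHITZIAN PROPERTIES OF FEASIBLE SETS IN MEASURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a finite-dimensional constraint system with locally Lipschitzian data, Rockafellar's constraint qualification makes the solution multifunction pseudo-Lipschitzian. We show that this qualification, and a weaker one involving the Jacobian only almost everywhere, imply more: the violation of the constraints can be reduced by a proportionally small displacement that hardly compresses volume. When the constraint sets are convex with nonempty interior, a corresponding estimate holds between the feasible sets themselves. If in addition these sets are locally bounded, the qualification holds at every feasible point, and the strictly feasible points form a connected set, then the uniform distribution on the feasible set is Lipschitzian in the $\infty$-Wasserstein metric. The coderivative qualification does not imply the volume estimates in general, but it does for data that are uniformly differences of convex functions.

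*Key words and phrases*: constraint systems, pseudo-Lipschitz continuity, error bounds, nonsmooth analysis, mass transport.

## 1. INTRODUCTION

Many questions of stability in optimization concern a multifunction

$$\Gamma(v)=\{x\in R^n\mid F(v,x)\in C,\ (v,x)\in D\}.\tag{1.1}$$

Throughout, $F:R^d\times R^n\to R^m$ is locally Lipschitzian, $C$ and $D$ are closed, and $\bar x\in\Gamma(\bar v)$. We write $B(x,r)$ for a closed ball, $E^t=E+B(0,t)$, and vol for Lebesgue measure. Following Aubin [2], $\Gamma$ is *pseudo-Lipschitzian* at $(\bar v,\bar x)$ if, for some neighborhoods $V$ of $\bar v$ and $X$ of $\bar x$ and some $\lambda$,

$$\Gamma(v_1)\cap X\subset\Gamma(v_2)^{\lambda|v_1-v_2|}\quad\text{for all }v_1,v_2\in V.\tag{1.2}$$

Rockafellar [15, theorem 3.2] derived (1.2) from the following condition, in which $\bar N$ and $\bar\partial$ are Clarke's normal cone and generalized Jacobian:

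**(R)** $y\in\bar N_C(F(\bar v,\bar x))$ and $(z,0)\in y\bar\partial F(\bar v,\bar x)+\bar N_D(\bar v,\bar x)$ imply $y=0$, $z=0$.

Mordukhovich [14] weakened this by using the limiting normal cone $N\subset \bar N$ and the limiting subdifferential $\partial$:

**(M)** $y\in N_C(F(\bar v,\bar x))$ and $(z,0)\in\partial(yF)(\bar v,\bar x)+N_D(\bar v,\bar x)$ imply $y=0$, $z=0$.

Condition (M) is also necessary for (1.2) when $F(v,x)=F_0(x)-v$ and $D$ is the whole space. Directional refinements for other perturbations are due to Gfrerer and Outrata [8] and Gfrerer and Mordukhovich [7]. Thus little room is left on the side of the hypothesis alone. On the side of the conclusion, Arutyunov, Izmailov and Zhukovskiy [1] obtained continuous selections for equations under Clarke's rank condition.

We strengthen the conclusion in another way. Inclusion (1.2) allows a large part of $\Gamma(v_1)$ to be crowded into a small part of $\Gamma(v_2)$. This is excluded by the inequality

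$$\operatorname{vol}E\le(1+\lambda\delta)\operatorname{vol}\big(\Gamma(v_2)\cap E^{\lambda\delta}\big),\qquad\delta=|v_1-v_2|,\tag{1.3}$$

required for all $v_1,v_2\in V$ and all compact $E\subset\Gamma(v_1)\cap X$. It is the marriage condition for moving Lebesgue measure from $\Gamma(v_1)\cap X$ into $\Gamma(v_2)$ with displacement at most $\lambda\delta$ and final density at most $1+\lambda\delta$.

With equality constraints (1.3) may be vacuous, so in general we relax the system. Put

$$G(v,x)=(F(v,x),v,x),\qquad S=C\times D,$$
$$\rho(v,x)=\operatorname{dist}(G(v,x),S),\qquad\Gamma_\varepsilon(v)=\{x\mid\rho(v,x)\le\varepsilon\}.$$

We call the system *stable in measure* at $(\bar v,\bar x)$ if there are $V$, $X$, $\lambda$ and $\varepsilon_0>0$ such that

$$\operatorname{vol}E\le(1+\lambda\delta/\varepsilon)\operatorname{vol}\big(\Gamma_\varepsilon(v)\cap E^{\lambda\delta}\big)\tag{1.4}$$

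whenever $v\in V$, $0<\delta\le\varepsilon\le\varepsilon_0$, and $E\subset\Gamma_{\varepsilon+\delta}(v)\cap X$ is compact.

Section 2 characterizes this property and shows that it implies (1.2). Section 3 derives it for arbitrary closed $C$ and $D$ from a condition (Q) that is strictly weaker than (R). When $C$ and $D$ are convex with nonempty interior, (1.3) is obtained as well. Both estimates can fail under (M), even for one inequality in two unknowns, but both follow from (M) for data that are uniformly differences of convex functions. Section 4 gives a global version, in which the Hausdorff metric is replaced by the $\infty$-Wasserstein metric.

Related continuity questions have been studied for probability functions with constraints convex in the random variable [9], and for uniform distributions on moving convex sets [17]. Here $\Gamma(v)$ need not be convex or have a Lipschitzian boundary.

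Several of our tools are borrowed. The minimization argument for error bounds is Ioffe's [10]. Chains of balls are the usual route to Poincaré and trace inequalities on John domains [3, 11]. Integration over sublevel sets to exclude local minima is familiar for mappings with positive Jacobian [12]. Bounds on displacement in mass transport rest on Strassen's theorem [18]; see also [4].

## 2. CHARACTERIZATION OF STABILITY IN MEASURE

LEMMA 2.1. Given $n$ and $L,\kappa,M\ge1$, there is $\lambda$ with the following property. Let $0<\delta\le\sigma$ and let $E\subset R^n$ be compact. Let $h:R^n\to R$ be continuous, Lipschitzian with modulus $L$ on $E^{\lambda\sigma}$, and at most $\delta$ on $E$. Suppose that for every $x\in E^{\lambda\sigma}$

$$\operatorname{dist}(x,\{h\le s\})\le\kappa(h(x)-s)\quad\text{when }-\sigma\le s\le h(x)\le\sigma,\tag{2.1}$$

$$\operatorname{vol}\big(\{0<h\le\delta\}\cap B(x,r)\big)\le M\delta r^{n-1}\quad\text{when }\delta\le r\le\sigma.\tag{2.2}$$

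Then

$$\operatorname{vol}E\le(1+\lambda\delta/\sigma)\operatorname{vol}\big(\{h\le0\}\cap E^{\lambda\delta}\big).$$

*Proof.* Constants $c$ depend only on $n,L,\kappa,M$. Put

$$\Omega=\{h\le0\},\quad a=2\kappa+1,\quad\tau=1+\frac1{4\kappa L},\quad s_j=\delta\tau^j,$$

and let $k$ be the last index with $s_k\le\sigma$. The hypotheses will be used only in $E^{2a\sigma}$, and we shall take $\lambda\ge2a$.

Fix $x\in E\setminus\Omega$. Let $x_0$ be a point of $\{h\le-s_0\}$ nearest to $x$. For $j<k$ let $x_{j+1}$ be a point of $\{h\le-s_{j+1}\}$ nearest to $x_j$. By continuity and (2.1),

$$h(x_j)=-s_j,\qquad|x_{j+1}-x_j|\le\kappa(s_{j+1}-s_j)=\frac{s_j}{4L},\qquad|x_j-x|\le2\kappa s_j.\tag{2.3}$$

Hence the ball $B_j=B(x_j,s_j/2L)$ lies in $B(x,as_j)\cap T_j$, where

$$T_j=\{-3s_j/2\le h\le-s_j/2\}\subset\Omega.$$

Moreover $B_j\cap B_{j+1}$ contains $B(x_{j+1},s_j/4L)$.

Let $\varphi\ge0$ be Lipschitzian, with compact support, and equal to $1$ on $E^{a\delta}$. Its mean over $B_0$ is $1$. We compare its means over $B_j$ and $B_{j+1}$ with its mean over the common smaller ball, using the Poincaré inequality on balls. Summing over $j$ gives

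$$1\le c\,s_k^{-n}\int_{\Omega\cap B(x,as_k)}\varphi+c\sum_{j=0}^ks_j^{1-n}\int_{T_j\cap B(x,as_j)}|\nabla\varphi|.\tag{2.4}$$

The chosen points $x_j$ no longer appear here.

A ball of radius $as_j$ is covered by boundedly many balls of radius $s_j$ centered in it. So (2.2) yields

$$\operatorname{vol}\big((E\setminus\Omega)\cap B(z,as_j)\big)\le c\,\delta s_j^{n-1}\quad\text{for all }z.$$

Integrate (2.4) over $x\in E\setminus\Omega$ and apply Fubini's theorem. No point belongs to more than $1+\log3/\log\tau$ of the sets $T_j$, and $s_k>\sigma/\tau$. Therefore

$$\operatorname{vol}(E\setminus\Omega)\le\frac{b\delta}{\sigma}\int_\Omega\varphi+b\delta\int_\Omega|\nabla\varphi|,$$

with $b>0$ depending only on $n,L,\kappa,M$.

Now take $\lambda=2a+b$ and

$$\varphi(z)=\min\Big\{1,\ \frac{((a+b)\delta-\operatorname{dist}(z,E))_+}{b\delta}\Big\}.$$

This function vanishes outside $E^{\lambda\delta}$. Its gradient vanishes on $E$ and has norm at most $1/(b\delta)$. Thus

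$$\operatorname{vol}(E\setminus\Omega)\le\frac{b\delta}\sigma\operatorname{vol}(\Omega\cap E^{\lambda\delta})+\operatorname{vol}\big((\Omega\cap E^{\lambda\delta})\setminus E\big).$$

Adding $\operatorname{vol}(E\cap\Omega)$ to both sides finishes the proof. ∎

THEOREM 2.2. The following are equivalent:

(a) the system is stable in measure at $(\bar v,\bar x)$;

(b) there are neighborhoods $V$, $X$ and positive constants $\kappa,M,\varepsilon_0$ such that, for all $v\in V$ and $x\in X$,

$$\operatorname{dist}(x,\Gamma_\varepsilon(v))\le\kappa(\rho(v,x)-\varepsilon)_+\quad\text{when }\varepsilon\ge0,\tag{2.5}$$

$$\operatorname{vol}\big(\{\varepsilon<\rho(v,\cdot)\le\varepsilon+\delta\}\cap B(x,r)\big)\le M\delta r^{n-1}\quad\text{when }0<\delta\le r\le\varepsilon\le\varepsilon_0.\tag{2.6}$$

*Proof.* (b) ⇒ (a). Shrink $V$, $X$ and $\varepsilon_0$, and apply lemma 2.1 with $h=\rho(v,\cdot)-\varepsilon$ and $\sigma=\varepsilon$.

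(a) ⇒ (b). Take $(v,x)$ close to $(\bar v,\bar x)$ and $\varepsilon_0$ small. Apply (1.4) to $E=\Gamma_{\varepsilon+\delta}(v)\cap B(x,r)$. Since $\delta\le r$, the shell $B(x,r+\lambda\delta)\setminus B(x,r)$ has volume $O(\delta r^{n-1})$. Since $r\le\varepsilon$, also $(\delta/\varepsilon)r^n\le\delta r^{n-1}$. Subtracting $\operatorname{vol}(\Gamma_\varepsilon(v)\cap B(x,r))$ therefore gives (2.6).

For (2.5), suppose $t=\rho(v,x)>\varepsilon$ and put $\varepsilon'=\max\{\varepsilon,2t/3\}$. If $t-\varepsilon'<\delta\le\varepsilon'$, every sufficiently small ball $E$ around $x$ lies in $\Gamma_{\varepsilon'+\delta}(v)$. By (1.4), $E^{\lambda\delta}$ meets $\Gamma_{\varepsilon'}(v)$. Shrinking $E$ and letting $\delta\downarrow t-\varepsilon'$, we find $x'\in\Gamma_{\varepsilon'}(v)$ with $|x'-x|\le\lambda(t-\varepsilon')$.

Repeat this step from $x'$ as long as $\rho>\varepsilon$. The steps have total length at most $\lambda(t-\varepsilon)$, so they stay in the neighborhood where (1.4) applies. They end at, or converge to, a point of $\Gamma_\varepsilon(v)$. ∎

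COROLLARY 2.3. Stability in measure at $(\bar v,\bar x)$ implies that $\Gamma$ is pseudo-Lipschitzian there.

*Proof.* If $x\in\Gamma(v_1)\cap X$, then $\rho(v_2,x)\le L|v_1-v_2|$, where $L$ is a local modulus of $G$. Apply (2.5) with $\varepsilon=0$. ∎

*Remark* 2.4. In the same way, (1.4) applies with $v=v_2$ to compact subsets of $\Gamma_\varepsilon(v_1)\cap X$ when $\delta=L|v_1-v_2|\le\varepsilon$. The order $\delta/\varepsilon$ in (1.4) cannot be improved, as the equation $x=0$ shows.

## 3. SOME CLASSES OF SYSTEMS THAT ARE STABLE IN MEASURE

Put $\bar u=G(\bar v,\bar x)$. The elements of $N_S(\bar u)$ are the row vectors $w=(y,q,p)$ with $y\in N_C(F(\bar v,\bar x))$ and $(q,p)\in N_D(\bar v,\bar x)$. For these, $w\nabla_xG=y\nabla_xF+p$.

For a bounded measurable vector field $\xi$ and a Radon measure $\nu\ge0$ on an open set $U$, the inequality $\operatorname{div}\xi\le\nu$ means that

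$$-\int\xi\cdot\nabla\zeta\le\int\zeta\,d\nu\tag{3.1}$$

for all Lipschitzian $\zeta\ge0$ with compact support in $U$. A constant stands for that multiple of Lebesgue measure. Our constraint qualification is the following.

**(Q)** For every nonzero $(y,q,p)\in N_S(\bar u)$ there are $\beta>0$ and open neighborhoods $V$ of $\bar v$ and $U$ of $\bar x$ such that, for each $v\in V$, some field $\xi$ on $U$ satisfies

$$|\xi|\le\beta,\qquad\operatorname{div}\xi\le\beta,\qquad(y\nabla_xF(v,x)+p)\cdot\xi(x)\ge1\ \text{ for a.e. }x\in U.$$

We say that $F$ is *uniformly d.c.* at $(\bar v,\bar x)$ if, on a fixed ball around $\bar x$ and for all $v$ near $\bar v$, each component of $F(v,\cdot)$ is a difference of convex functions whose Lipschitz moduli are bounded independently of $v$.

THEOREM 3.1. Suppose that at $(\bar v,\bar x)$ one of the following holds:

(i) condition (R);

(ii) condition (Q), which is implied by (R);

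(iii) condition (M), with $F$ uniformly d.c.

Then the system is stable in measure at $(\bar v,\bar x)$, and in particular $\Gamma$ is pseudo-Lipschitzian there.

If moreover $C$ and $D$ are convex with nonempty interior, there are $V$, $X$, $\lambda$ for which (1.3) holds and

$$\operatorname{vol}\big((\Gamma(v_1)\,\triangle\,\Gamma(v_2))\cap X\big)\le\lambda|v_1-v_2|\quad\text{for all }v_1,v_2\in V.\tag{3.2}$$

The proof rests on three lemmas. The first brings the hypotheses to a common form.

LEMMA 3.2. Condition (R) implies (Q). Under (ii) or (iii), for each unit vector $w\in N_S(\bar u)$ there are $\beta\ge1$ and open neighborhoods $V$, $U$ such that, for all $v\in V$:

(A) there is no $x\in U$ at which $z\mapsto wG(v,z)+|z-x|/\beta$ has a local minimum;

(B) there are $\xi$ and $\nu$ on $U$ with $|\xi|\le\beta$, $w\nabla_xG\cdot\xi\ge1$ a.e., $\operatorname{div}\xi\le\nu$, and $\nu(B(x,r))\le\beta r^{n-1}$ whenever $B(x,2r)\subset U$.

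*Proof.* Both properties persist when $\beta$ is increased.

Assume (R), and let $w=(y,q,p)\in N_S(\bar u)$ be nonzero. Suppose $yJ_x+p=0$ for some $(J_v,J_x)\in\bar\partial F(\bar v,\bar x)$. Then (R), with $z=yJ_v+q$, would give $w=0$. So by separation there is a vector $e$ with $(yJ_x+p)\cdot e\ge2$ for all $(J_v,J_x)\in\bar\partial F(\bar v,\bar x)$. Upper semicontinuity of $\bar\partial F$ and the mean value theorem [5, Section 2.6] give

$$wG(v,x+te)-wG(v,x)\ge t$$

for $(v,x)$ near $(\bar v,\bar x)$ and small $t>0$. Thus (Q) holds with $\xi\equiv e$.

Assume (Q). Property (B) is immediate once $U$ is bounded. Suppose that $wG(v,z)+|z-x|/4\beta$ has a local minimum at $z=x\in U$. Then $f(z)=wG(v,z)+|z-x|/2\beta$ satisfies

$$f(z)\ge f(x)+|z-x|/4\beta\ \text{ near }x,\qquad\xi\cdot\nabla f\ge\tfrac12\ \text{ a.e.}$$

For small $t>0$, define $\zeta=(f(x)+t-f)_+$ on a small ball around $x$ and extend it by zero. This function is admissible in (3.1), so

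$$\tfrac12\operatorname{vol}\{\zeta>0\}\le-\int\xi\cdot\nabla\zeta\le\beta t\operatorname{vol}\{\zeta>0\}.$$

The set $\{\zeta>0\}$ is open and nonempty, so this fails for $t<1/2\beta$. Hence (A) holds with $4\beta$ in place of $\beta$.

Assume (iii). If (A) failed for every $\beta$, $V$ and $U$, there would be $(v_j,x_j)\to(\bar v,\bar x)$ and partial subgradients $p_j\in\partial_x(wG)(v_j,x_j)$ with $p_j\to0$. For a locally Lipschitzian function, every partial subgradient is a component of a full subgradient [16, corollary 10.11]. The full subgradients are bounded, so in the limit

$$(z,0)\in\partial(wG)(\bar v,\bar x)=\partial(yF)(\bar v,\bar x)+(q,p)$$

for some $z$. By (M) this forces $w=0$, a contradiction.

So (A) holds, and consequently $|w\nabla_xG|\ge1/\beta$ a.e. in $U$. Take $\xi=\beta^2w\nabla_xG$. Write $wG(v,\cdot)=g_1-g_2$ with $g_1,g_2$ convex and of uniformly bounded moduli. Then $\operatorname{div}\xi\le\nu:=\beta^2\Delta g_1$. Testing $\Delta g_1$ with

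$$\chi(z)=\min\{1,(2-|z-x|/r)_+\}\tag{3.3}$$

gives $\nu(B(x,r))=O(r^{n-1})$, uniformly in $v$ and $x$. This is (B). ∎

The next lemma holds for any locally Lipschitzian $G$ and closed $S$, with $\rho=\operatorname{dist}(G,S)$.

LEMMA 3.3. Suppose (A) and (B) hold for every unit vector in $N_S(\bar u)$. Then (2.5) and (2.6) hold for suitable neighborhoods and constants. If $S$ is convex, there is also $r_0>0$ such that

$$\operatorname{vol}\big(\{0<\rho(v,\cdot)\le\delta\}\cap B(x,r)\big)\le M\delta r^{n-1}\tag{3.4}$$

for all $v\in V$, $x\in X$, $\delta>0$ and $r\le r_0$.

*Proof.* We may assume $\bar u\notin\operatorname{int}S$. Let $L\ge1$ be a local modulus of $G$. By compactness, the unit vectors of $N_S(\bar u)$ are covered by finitely many open balls with centers $w_i$ among those vectors and radii $\eta_i=1/(4L\beta_i)$. Here $\beta_i$ is the constant in (A) and (B) for $w_i$. Let $O_i=B(w_i,2\eta_i)$. The corresponding fields satisfy

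$$w\nabla_xG\cdot\xi_i\ge\tfrac12\quad\text{for all }w\in O_i,\ \text{a.e. near }\bar x.\tag{3.5}$$

By the definition of $N_S(\bar u)$, the point $\bar u$ has a neighborhood $Z$ with this property: if $u\in Z\setminus S$ and $\pi$ is a point of $S$ nearest to $u$, then

$$\Big|\frac{u-\pi}{|u-\pi|}-w_i\Big|<\eta_i\quad\text{for some }i.\tag{3.6}$$

Take $V$, $X$, $\varepsilon_0$, $r_0$ so small that all points used below lie where (A) and (B) apply and are mapped into $Z$. We fix $v\in V$ and suppress it.

*The error bound.* Let $\kappa=2\max_i\beta_i$, and suppose $\rho(x)>\varepsilon$. Let $x_1$ minimize

$$z\mapsto\max\{\rho(z),\varepsilon\}+|z-x|/\kappa.$$

Comparison with $z=x$ gives $|x_1-x|\le\kappa(\rho(x)-\varepsilon)$. It remains to show that $\rho(x_1)\le\varepsilon$.

If not, let $\pi$ be a point of $S$ nearest to $G(x_1)$, and let $w$ be the unit vector along $G(x_1)-\pi$. For $z$ near $x_1$,

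$$\rho(x_1)-|z-x_1|/\kappa\le\rho(z)\le|G(z)-\pi|=\rho(x_1)+w(G(z)-G(x_1))+o(|z-x_1|).$$

For the index $i$ given by (3.6), the function $(w-w_i)G$ has modulus at most $1/4\beta_i$. Hence $w_iG(z)+|z-x_1|/\beta_i$ has a local minimum at $x_1$, contrary to (A). This proves (2.5).

*A single layer.* Suppose $\phi$ is Lipschitzian on $Y=B(G(x),2Lr)$ and satisfies

$$\phi(u')-\phi(u)\ge\min_{w\in O_i}w(u'-u)\quad\text{for all }u,u'\in Y.\tag{3.7}$$

Put $g=\phi\circ G$. At a point where $g$ and $G$ are differentiable, take difference quotients in the direction $\xi_i$. By (3.5) and (3.7), $\xi_i\cdot\nabla g\ge\frac12$ a.e. in $B(x,2r)$. In particular the level sets of $g$ there are null.

Use (3.1) with $\zeta=\chi\min\{\delta,(t+\delta-g)_+\}$, where $\chi$ is given by (3.3). For every real $t$ and every $\delta>0$ we obtain

$$\tfrac12\operatorname{vol}\big(\{t<g\le t+\delta\}\cap B(x,r)\big)\le\delta\,\nu_i(B(x,2r))+\frac{\delta\beta_i}{r}\operatorname{vol}B(x,2r)\le c\,\delta r^{n-1}.\tag{3.8}$$

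*Layers for general $S$.* Let $\theta=\min_i\eta_i/8L$, and suppose first that $r\le\theta\varepsilon$. Let $P_i$ consist of the points $\pi\in S$ that are nearest to some $u\in Y$ with $|u-\pi|>\varepsilon$ and satisfy (3.6) with index $i$. Discard the empty $P_i$.

For such $u,\pi$ and any $u'\in Y$, we have $|u'-u|\le4Lr<\varepsilon$. The unit vectors along $u'-\pi$ and $u-\pi$ therefore differ by at most $8Lr/\varepsilon\le\eta_i$. Thus the gradient of $|\cdot-\pi|$ on $Y$ lies in $O_i$. Consequently the infimum $\phi_i=\operatorname{dist}(\cdot,P_i)$ satisfies (3.7).

At each $z\in B(x,r)$ with $\rho(z)>\varepsilon$ we have $\rho(z)=\phi_i(G(z))$ for some $i$. Summing (3.8) over $i$ gives the bound in (2.6), for every $\delta>0$. For arbitrary $r\le\varepsilon$, cover $B(x,r)$ by boundedly many balls of radius $\theta r$.

*Layers for convex $S$.* Define instead $\phi_i(u)=\sup w(u-\pi)$, the supremum being over all $\pi\in S$ and all unit normals $w\in O_i$ to $S$ at $\pi$. This function is finite, has modulus $1$, and satisfies (3.7). By convexity $\phi_i\le\operatorname{dist}(\cdot,S)$. By (3.6), at each point of $Z\setminus S$ equality holds for some $i$. Now (3.8) with $t=0$ gives (3.4). ∎

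When $S$ is convex with nonempty interior, fix $u_1\in\operatorname{int}S$ and put

$$\psi(u)=\inf\{t>0\mid u\in u_1+t(S-u_1)\}-1,\qquad h_v(x)=\psi(G(v,x)).$$

The function $\psi$ is convex and Lipschitzian. Furthermore $\Gamma(v)=\{h_v\le0\}$, and $h_v(x)<0$ exactly when $G(v,x)\in\operatorname{int}S$.

LEMMA 3.4. Suppose $S$ is convex with nonempty interior, $h_{\bar v}(\bar x)=0$, and (A) and (B) hold for every unit vector in $N_S(\bar u)$. Then there are $V$, $X$ and positive $\sigma,\kappa,M$ such that, for all $v\in V$ and $x\in X$, the function $h_v$ satisfies (2.1) and

$$\operatorname{vol}\big(\{s<h_v\le s+\delta\}\cap B(x,r)\big)\le M\delta r^{n-1}\quad\text{when }|s|\le\sigma,\ 0<\delta\le\sigma,\ r\le\sigma.\tag{3.9}$$

*Proof.* Treat $s$, near $0$, as an additional parameter in

$$\tilde G((v,s),x)=u_1+\frac{G(v,x)-u_1}{1+s}.$$

Properties (A) and (B) pass to $\tilde G$ with $\beta$ doubled. The residual $\tilde\rho=\operatorname{dist}(\tilde G,S)$ vanishes exactly when $h_v(x)\le s$.

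Near $((\bar v,0),\bar x)$ we have $\tilde\rho\le c\,(h_v(x)-s)_+$, because $\tilde G$ is locally Lipschitzian in $s$ and belongs to $S$ when $s=h_v(x)$. Apply lemma 3.3 to $\tilde G$. Then (2.5) with $\varepsilon=0$ gives (2.1), and (3.4) gives (3.9). ∎

*Proof of theorem* 3.1. The first assertion follows from lemmas 3.2 and 3.3, theorem 2.2 and corollary 2.3.

In the convex case there is nothing to prove if $\bar u\in\operatorname{int}S$. Otherwise lemma 3.4 applies. For a local modulus $L'$ of $\psi\circ G$, we have $h_{v_2}\le L'|v_1-v_2|$ on $\Gamma(v_1)\cap X$. Shrink $\sigma$, $X$ and $V$, and apply lemma 2.1 with $h=h_{v_2}$ and $\delta=L'|v_1-v_2|$. Since $\sigma$ is fixed, this gives (1.3). Estimate (3.9) with $s=0$ gives (3.2). ∎

Nonconstant fields for (Q) can be formed from the Jacobian itself.

COROLLARY 3.5. Suppose each nonzero $(y,q,p)\in N_S(\bar u)$ satisfies one of the following:

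(a) $y=0$ and $p\ne0$;

(b) $y\neq0$, and there is an affine function $\Lambda$ of the minors of an $m\times n$ matrix that vanishes on $\{A\mid yA+p=0\}$ and satisfies $\Lambda(\nabla_xF(v,x))\ge1$ for all $v$ near $\bar v$ and a.e. $x$ near $\bar x$.

Then (Q) holds, so theorem 3.1 applies.

*Proof.* In case (a) take $\xi=p/|p|^2$.

In case (b), choose an invertible matrix $T$ with first row $y$, and put $H(x)=TF(v,x)+(p\cdot x,0,\dots,0)$. By multilinearity, $\Lambda(\nabla_xF)=\Lambda'(\nabla H)$, where $\Lambda'$ is affine in the minors and vanishes whenever the first row does. So $\Lambda'$ is a linear combination of minors involving the first row.

Expanding along that row gives $\Lambda'(\nabla H)=\nabla H_1\cdot\xi$, where $\xi$ is a fixed linear combination of cofactor vectors of $\nabla H$. This field is bounded uniformly in $v$, and it is divergence free by Piola's identity. ∎

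*Remark* 3.6. If $m=n$ and $D$ is the whole space, one may take $\Lambda$ to be a multiple of the determinant whenever $\det\nabla_xF(v,\cdot)\ge c>0$ a.e. for all $v$ near $\bar v$. The openness of such mappings is classical [13].

For an example, let $R(t)$ denote rotation of the plane through the angle $t$, and put

$$F(v,x)=R(\vartheta(|x|))x-v,\qquad C=R^2_-,\qquad(\bar v,\bar x)=(0,0).$$

For $\vartheta(r)=\log r$ the determinant equals $1$, so (Q) holds. But (R) fails, since the Jacobians in $x$ average to zero over one turn along a ray. Nor is $F$ d.c., since it has no directional derivatives in $x$ at the origin.

For $\vartheta(r)=\frac{3\pi}8\sin\log\log(1/r)$, with $r$ small, the limiting Jacobians in $x$ are the rotations $R(t)$ with $|t|\le3\pi/8$. Their convex hull consists of nonsingular matrices, so (R) holds. Their rows, however, fill an arc of length $5\pi/4$, so no single direction decreases both constraints near the origin. Even under (R), therefore, the theorem does not come down to translating $\Gamma(v)$ in a direction of common descent.

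*Example* 3.7. *Condition (M) implies neither (1.3) nor (1.4).* Let $K\subset R^2$ be a von Koch curve with a sufficiently small angle, passing through $0$ and not ending there. We use two standard properties (see [6]):

- Every subarc has Hausdorff dimension greater than $1$.
- For $\pi\in K$ near $0$ and small $r$, there is a line through $\pi$ such that each point of $K\cap B(\pi,r)$ is within $r/8$ of the line, and each point of the line in $B(\pi,r)$ is within $r/8$ of $K$.

Put $g=-\operatorname{dist}(\cdot,K)$ and $\Gamma(v)=\{x\mid g(x)-v\le0\}$. Condition (M) at $(0,0)$ amounts to $0\notin\partial g(0)$, which we now verify.

Let $x\notin K$ be near $0$, with nearest point $\pi$ at distance $t$. Take the line for $r=2t$, with unit normal $e$ pointing toward $x$. The foot of $x$ on this line is within $t/4$ of $K$, so $(x-\pi)\cdot e\ge3t/4$. Every nearest point $\pi'$ of $x$ lies in $B(\pi,2t)$, and hence $(x-\pi')\cdot e\ge t/2$. The directional derivative of $g$ at $x$ along $e$ is therefore at most $-1/2$.

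For $x\in K$, the normal $e$ to the line for $r=2t$ gives $g(x+te)\le g(x)-3t/4$. Thus all regular subgradients of $g$ near $0$ have norm at least $1/2$, and (M) holds.

Now let $E$ be a small disk around $0$. Inequality (1.3), with $v_1=0$ and $v_2=-\delta$, would give

$$\operatorname{vol}\big(E\cap\{\operatorname{dist}(\cdot,K)<\delta\}\big)=O(\delta).$$

So would (1.4), with $\varepsilon$ fixed and $v=-\varepsilon-\delta$. A subarc of $K$ would then have finite length, which is false.

*Remark* 3.8. Property (A) for all unit normals is equivalent to (M). One direction was shown in lemma 3.2, and the other follows by restricting regular subgradients to the variable $x$. Hence

$$\text{(R)}\Rightarrow\text{(Q)}\Rightarrow\text{(M)},$$

and neither implication can be reversed, by remark 3.6 and example 3.7. We do not claim that (Q) is necessary for stability in measure; the exact criterion is theorem 2.2. However, if $F(v,x)=F_0(x)-v$ with $F_0$ d.c. and $D$ is the whole space, then (M), (1.2) and stability in measure are all equivalent.

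## 4. UNIFORM DISTRIBUTIONS ON FEASIBLE SETS

For compactly supported probability measures, $W_\infty(\mu_1,\mu_2)$ is the least $t$ for which some coupling of $\mu_1$ and $\mu_2$ is carried by $\{|x_1-x_2|\le t\}$. It is at least the Hausdorff distance between the supports. We use two known facts.

*Strassen's theorem* [18]. If $\mu_1(E)\le\mu_2(E^t)$ for all compact $E$, then $W_\infty(\mu_1,\mu_2)\le t$.

*The Poincaré inequality on John domains* [3]. Let $\Omega$ be bounded and open. Suppose each of its points can be joined to a fixed $x_*\in\Omega$ by a path $\gamma$, parameterized by arc length from that point, with $\operatorname{dist}(\gamma(t),R^n\setminus\Omega)\ge t/J$. Then, for Lipschitzian $\varphi$ with mean $\varphi_\Omega$,

$$\int_\Omega|\varphi-\varphi_\Omega|\le P\int_\Omega|\nabla\varphi|,\tag{4.1}$$

where $P$ depends only on $n$, $J$ and an upper bound for the diameter of $\Omega$.

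THEOREM 4.1. Let $C$ and $D$ be convex with nonempty interior. Suppose that $\Gamma(\bar v)\ne\emptyset$, that $\Gamma$ is locally bounded at $\bar v$, and that one of the hypotheses of theorem 3.1 holds at each $\bar x\in\Gamma(\bar v)$. Then for $v$ in a neighborhood $V$ of $\bar v$:

(a) the uniform probability distribution $\mu_v$ on $\Gamma(v)$ is well defined, has support $\Gamma(v)$, and is Lipschitzian in $v$ in total variation;

(b) if the set $\{x\mid F(\bar v,x)\in\operatorname{int}C,\ (\bar v,x)\in\operatorname{int}D\}$ is connected, there is $\lambda$ with

$$W_\infty(\mu_{v_1},\mu_{v_2})\le\lambda|v_1-v_2|\quad\text{for all }v_1,v_2\in V.$$

*Proof.* Let $Y=\Gamma(\bar v)^1$, a compact set. Since $\Gamma$ is locally bounded and has closed graph, $\Gamma(v)\subset\Gamma(\bar v)^{1/2}$ for $v$ near $\bar v$.

Cover the compact set $\{h_{\bar v}=0\}$ by finitely many of the neighborhoods in lemma 3.4. For small $\sigma$ and $V$, every $x\in Y$ at which (2.1) or (3.9) is nontrivial lies in one of them. So both estimates hold for all $x\in Y$ and $v\in V$, with common constants.

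By (2.1), $\Gamma(v)$ is the closure of $\Omega_v=\{h_v<0\}$. By (3.9), $\Gamma(v)\setminus\Omega_v$ is null. The nonempty open set $\Omega_{\bar v}$ contains a ball that remains in $\Omega_v$ for $v$ near $\bar v$. Finally, (3.9) and a finite covering give

$$\operatorname{vol}(\Gamma(v_1)\triangle\Gamma(v_2))=O(|v_1-v_2|).$$

This proves (a).

Write $\mu_i=\mu_{v_i}$ and $\delta=|v_1-v_2|>0$. Lemma 2.1 gives (1.3) for all compact $E\subset\Gamma(v_1)$. Together with (a), this yields constants $c$ and $\lambda_0$ such that

$$\mu_1(E)\le(1+c\delta)\mu_2(E^{\lambda_0\delta})\quad\text{for all compact }E.\tag{4.2}$$

We must remove the factor $1+c\delta$.

First, (4.1) holds on $\Omega_v$ with $P$ independent of $v$. To see this, start from a point with $h_v=-s\in(-\sigma,0)$. Form the chain (2.3) with $s_j=s\tau^j$, stopping at the last $s_j\le\sigma$, and join consecutive points by segments. Along the $j$th segment the distance to the complement of $\Omega_v$ is at least $3s_j/4L$, while the length traveled is at most $\kappa\tau s_j$.

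For $v$ near $\bar v$, the chain ends in the compact set $K=\{h_{\bar v}\le-\sigma/2\}$, which also contains $\{h_v\le-\sigma\}$. As $\Omega_{\bar v}$ is open and connected, the points of $K$ can be joined to a fixed $x_*$ by paths of bounded length inside one compact subset of $\Omega_{\bar v}$. A fixed neighborhood of that subset lies in $\Omega_v$ for $v$ near $\bar v$. Thus the John condition holds uniformly.

Let $A$ be compact and $t>0$. Applying (4.1) to $\varphi=(1-\operatorname{dist}(\cdot,A)/t)_+$ gives

$$\min\{\mu_v(A),\,1-\mu_v(A^t)\}\le\frac Pt\big(\mu_v(A^t)-\mu_v(A)\big).$$

Hence $\mu_v(A^t)\ge(1+t/P)\mu_v(A)$ whenever $\mu_v(A^t)\le\frac12$. Take $A=E^{\lambda_0\delta}$, $t=Pc\delta$ and $\lambda=\lambda_0+Pc$. By (4.2),

$$\mu_1(E)\le\mu_2(E^{\lambda\delta})\quad\text{whenever }\mu_2(E^{\lambda\delta})\le\tfrac12.\tag{4.3}$$

The same is true with the indices exchanged.

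Suppose now that $\mu_1(E)>\mu_2(E^{\lambda\delta})$ for some compact $E$. Then $\mu_1(E)>\frac12$ by (4.3). For any compact $E'$ disjoint from $E^{\lambda\delta}$, the set $(E')^{\lambda\delta}$ misses $E$, so

$$\mu_1\big((E')^{\lambda\delta}\big)\le1-\mu_1(E)<\tfrac12.$$

By (4.3) with the indices exchanged, $\mu_2(E')\le1-\mu_1(E)$. Taking the supremum over $E'$ gives $\mu_1(E)\le\mu_2(E^{\lambda\delta})$, a contradiction. Strassen's theorem now proves (b). ∎

*Remark* 4.2. Connectedness cannot be omitted in (b). The set $\Gamma(v)=[0,1+v]\cup[2,3]$ is defined by one smooth inequality that satisfies (R) at every feasible point for $\bar v=0$. Any small change of $v$ forces some mass across the gap, so $W_\infty(\mu_v,\mu_0)$ does not tend to $0$.
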